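\documentclass{elsarticle}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{referencetheorem}{Theorem}
\renewcommand{\thereferencetheorem}{\Alph{referencetheorem}}
\newtheorem{referencelemma}[referencetheorem]{Lemma}
\theoremstyle{definition}\newtheorem*{definition}{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\n}[1]{\left\| #1 \right\|}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}
\title{On the generalized Approximate Weak Chebyshev Greedy Algorithm in spaces with an arbitrary modulus of smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized Approximate Weak Chebyshev Greedy Algorithm (gAWCGA) builds $n$-term approximations in a Banach space and tolerates relative and absolute errors at each step. Dereventsov found sufficient conditions for its convergence in uniformly smooth spaces and proved their necessity for the classes of spaces with modulus of smoothness of power type. We prove necessity for every modulus of smoothness, which is new even in the absence of errors. Moreover, every infinite-dimensional uniformly smooth space admits an arbitrarily small change of norm, not increasing the order of the modulus, after which these conditions are necessary and sufficient in that one space. We deduce a criterion for convergence in all uniformly smooth spaces. We also show that the change of norm cannot be omitted in general, and that for summable errors it can be omitted whenever the modulus is of power type~$2$.
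\end{abstract}
\end{frontmatter}

\section{Introduction}

We study how weak the greedy selection may be, and how large the computational errors may be, before Chebyshev greedy approximation stops converging. The Weak Chebyshev Greedy Algorithm (WCGA) is due to Temlyakov~\cite{T1}. Its version with relative errors was analyzed in~\cite{T2} and~\cite{D1}, and Dereventsov~\cite{D2} added absolute errors, obtaining the gAWCGA. These papers give sufficient conditions for convergence in terms of the modulus of smoothness. Conditions of the same kind were later obtained for a wider class of algorithms in~\cite{DT}. As far as we know, necessity has been established only for moduli of power type. For recent work on weakness sequences of other greedy algorithms see~\cite{N} and~\cite{ST}.

All spaces are real. A dictionary in a Banach space $X$ is a symmetric set $\D$ of unit vectors with dense linear span. The parameters of the algorithm are a weakness sequence $\{(t_n,t'_n)\}_{n\ge1}$, a perturbation sequence $\{(\delta_n,\delta'_n)\}_{n\ge0}$, and an error sequence $\{(\eta_n,\eta'_n)\}_{n\ge1}$. All entries are non-negative, and $t_n\le1$. We abbreviate
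\[
d_n=\delta_n+\delta'_n+\eta_n+\eta'_n,\qquad n\ge1.
\]

\begin{definition}[gAWCGA]
Given $f\in X$, put $f_0=f$. Step $n\ge1$ consists of choosing
\begin{enumerate}
\item a functional $F_{n-1}$ with
\begin{equation}\label{step1}
\n{F_{n-1}}\le1,\qquad F_{n-1}(f_{n-1})\ge(1-\delta_{n-1})\n{f_{n-1}}-\delta'_{n-1};
\end{equation}
\item an element $\phi_n\in\D$ with
\begin{equation}\label{step2}
F_{n-1}(\phi_n)\ge t_n\sup_{g\in\D}F_{n-1}(g)-t'_n;
\end{equation}
\item a remainder $f_n\in f+\Phi_n$, where $\Phi_n=\spn\{\phi_1,\dots,\phi_n\}$, with
\begin{equation}\label{step3}
\n{f_n}\le(1+\eta_n)E_n+\eta'_n,\qquad E_n=\dist(f,\Phi_n).
\end{equation}
\end{enumerate}
\end{definition}

The WCGA is the case in which all parameters other than $t_n$ vanish. We say that the algorithm \emph{converges in $X$} if $f_n\to0$ for every dictionary, every $f\in X$ and every realization. Otherwise it \emph{diverges in $X$}.

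Our first goal is to remove the power type assumption from the convergence criterion of~\cite{D2}. The results are stated in section~\ref{results} and proved in section~\ref{proofs}. We obtain necessity in a strong sense: one space serves for all parameter sequences, and it can be found arbitrarily close to any prescribed infinite-dimensional space of the given smoothness.

The divergence examples of~\cite{D2} use the canonical basis of $\ell_q$. One cannot simply replace $\ell_q$ by the Orlicz sequence space generated by the modulus, since for a modulus of order $u/\log(1/u)$ that space is not even reflexive. Instead we first write down the remainders and norming functionals of the desired realizations and then construct a norm that fits them. For the fitting we use the convex envelope formula of Azagra, Le~Gruyer and Mudarra~\cite{ALM}. From~\cite{D2} we take the idea of spending each inaccurate step on an element that brings no progress.

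Our second goal is to clarify the role of the change of norm. In section~\ref{given} we exhibit a large class of spaces in which the WCGA does not require it, and a space in which it does.

\section{Convergence of the gAWCGA for an arbitrary modulus of smoothness}\label{results}

The modulus of smoothness of $X$ is
\[
\rho_X(u)=\sup_{\n x=\n y=1}\tfrac12\big(\n{x+uy}+\n{x-uy}\big)-1,
\]
and $X$ is uniformly smooth if $\rho_X(u)=o(u)$ as $u\to0$. For $1<q\le2$ we write $X\in\PP_q$ if $\rho_X(u)=O(u^q)$, and we put $p=q/(q-1)$.

For a uniformly smooth $X$ and $0<\theta\le1/2$ let $\xi_n$ be the positive root of $\rho_X(\xi)=\theta t_n\xi$, with $\xi_n=0$ if $t_n=0$. The closest earlier results are Theorems~1 and~2 of~\cite{D2}, which read as follows in our notation.

\begin{referencetheorem}\label{thmA}
The gAWCGA converges in a uniformly smooth space $X$ if
\begin{equation}\label{condA}
\sup_n\eta_n<\infty,\qquad\lim_{n\to\infty}\eta'_n=0,
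\end{equation}
and there is a set $\Gamma\subset\{2,3,\dots\}$ such that for every $0<\theta\le1/2$
\begin{equation}\label{condG}
\sum_{n\in\Gamma}t_n\xi_n=\infty,\qquad t'_n=o(t_n),\quad d_{n-1}=o(t_n\xi_n)\quad(n\in\Gamma,\ n\to\infty).
\end{equation}
\end{referencetheorem}

\begin{referencetheorem}\label{thmB}
The gAWCGA converges in every $X\in\PP_q$ if and only if \eqref{condA} holds and some set $\Gamma$ satisfies \eqref{condG} with $t_n^p$ in place of $t_n\xi_n$.
\end{referencetheorem}

We call a convex function $\mu$ on $[0,\infty)$ a \emph{majorant} if $\mu(0)=0$, the ratio $\mu(u)/u$ is positive, bounded, and tends to $0$ as $u\to0$, and for some $L\ge1$
\begin{equation}\label{figiel}
\mu(v)/v^2\le L\,\mu(u)/u^2,\qquad 0<u\le v.
\end{equation}
The modulus of every uniformly smooth space of dimension at least $2$ is a majorant; inequality~\eqref{figiel} for it is due to Figiel~\cite{F}. Let $\PP_\mu$ be the class of spaces with $\rho_X\le\gamma\mu$ for some $\gamma>0$. It depends only on the order of $\mu$ near zero. Put
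\begin{gather*}
\mu^*(s)=\sup_{u\ge0}\big(su-\mu(u)\big),\qquad s\ge0,\\
\Lambda(\alpha)=\{n\ge2:\ t'_n\le\alpha t_n,\ d_{n-1}\le\mu^*(\alpha t_n)\},\qquad\alpha>0.
\end{gather*}
The function $\mu^*$ is convex, vanishes only at $0$, and is finite near $0$. Our main result is the following.

\begin{theorem}\label{main}
Let $\mu$ be a majorant, let $(Y,\n\cdot)\in\PP_\mu$ be infinite-dimensional, and let $0<\epsilon<1$. There is a norm $\n\cdot_X$ on $Y$ such that $X=(Y,\n\cdot_X)\in\PP_\mu$,
\begin{equation}\label{close}
(1-\epsilon)\n x\le\n x_X\le(1+\epsilon)\n x,\qquad x\in Y,
\end{equation}
and for all weakness, perturbation and error sequences the following are equivalent:
\begin{enumerate}
\item[(i)] the gAWCGA converges in every space of the class $\PP_\mu$;
\item[(ii)] the gAWCGA converges in $X$;
\item[(iii)] condition \eqref{condA} holds and
\begin{equation}\label{condB}
\sum_{n\in\Lambda(\alpha)}\mu^*(\alpha t_n)=\infty\quad\text{for every }\alpha>0.
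\end{equation}
\end{enumerate}
\end{theorem}

By \eqref{figiel}, the choice $Y=\ell_2$ is allowed for every $\mu$. The implication (iii)$\Rightarrow$(i) is a reformulation of Theorem~\ref{thmA}; the new part is (ii)$\Rightarrow$(iii). For $\mu=\rho_Y$ condition \eqref{condB} is equivalent to the existence of a set $\Gamma$ with \eqref{condG} (Lemma~\ref{equiv} below). Hence Theorem~\ref{thmA} is sharp for every modulus and near every norm.

\begin{corollary}
Let $Y$ be an infinite-dimensional uniformly smooth space and $0<\epsilon<1$. Then $Y$ has a renorming $X$, satisfying \eqref{close} and $\rho_X=O(\rho_Y)$, in which the gAWCGA converges if and only if the hypotheses of Theorem~\ref{thmA} hold for $Y$.
\end{corollary}

Theorem~\ref{thmB} corresponds to the equivalence (i)$\Leftrightarrow$(iii) for $\mu=\rho_{\ell_q}$. Letting $\mu$ vary, we obtain a criterion for the class of all uniformly smooth spaces.

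\begin{theorem}\label{all}
The gAWCGA converges in every uniformly smooth Banach space if and only if \eqref{condA} holds and for every $\alpha>0$ there is a subsequence $\{n_k\}$ with
\begin{equation}\label{condC}
\inf_k t_{n_k}>0,\qquad t'_{n_k}\le\alpha t_{n_k},\qquad d_{n_k-1}\to0.
\end{equation}
If these conditions fail, then every infinite-dimensional uniformly smooth space has an equivalent uniformly smooth norm in which the gAWCGA diverges.
\end{theorem}

For the algorithm without errors, the next corollary shows that Temlyakov's sufficient condition \cite[Theorem~2.1]{T1} is necessary for every modulus.

\begin{corollary}
The WCGA converges in every $X\in\PP_\mu$ if and only if $\sum_n\mu^*(\alpha t_n)=\infty$ for every $\alpha>0$. It converges in every uniformly smooth space if and only if $t_n\not\to0$.
\end{corollary}

For example, if $\mu(u)\asymp u/\log(1/u)$ near zero, the criterion for the WCGA is that $\sum_n e^{-A/t_n}=\infty$ for every $A>0$.

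\section{Proofs of Theorems~\ref{main} and~\ref{all}}\label{proofs}

We write $|\cdot|$ for the Euclidean norm and $C$ for constants that may change from line to line. We use three known facts. The first is due to Figiel and Tomczak-Jaegermann~\cite{FT} and Pisier~\cite{P}.

\begin{referencelemma}\label{compl}
For every infinite-dimensional uniformly smooth space $Y$ there is $C$ such that for each $N$ there are operators $A:\ell_2^N\to Y$ and $P:Y\to\ell_2^N$ of norm at most $C$ with $PA=I$.
\end{referencelemma}

The second is due to James~\cite{J}. It applies to duals of uniformly smooth spaces.

\begin{referencelemma}\label{james}
For every superreflexive space there are $C$ and $1<r'\le2$ such that each basic sequence $\{y_i\}$ in it with basis constant at most $2$ satisfies $\n{\sum_{i\le j}y_i}\le C(\sum_{i\le j}\n{y_i}^{r'})^{1/r'}$ for all $j$.
\end{referencelemma}

The third combines results of Lindenstrauss~\cite{L} and of Ovsepian and Pe\l czy\'nski~\cite{OP}.

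\begin{referencelemma}\label{mbasis}
Every infinite-dimensional reflexive space is a topological direct sum $X_0\oplus X_1$, where $X_0$ has a biorthogonal system $\{e_j,e_j^*\}_{j=1}^\infty$ such that $\n{e_j}=1$, $\sup_j\|e_j^*\|<\infty$, the $e_j$ span a dense subspace of $X_0$, and the $e_j^*$ separate the points of $X_0$.
\end{referencelemma}

We first compare \eqref{condB} with \eqref{condG} and deal with condition \eqref{condA}.

\begin{lemma}\label{equiv}
If $X\in\PP_\mu$ and \eqref{condB} holds, then some set $\Gamma$ satisfies \eqref{condG} for all $0<\theta\le1/2$. For $\mu=\rho_X$ the converse is also true.
\end{lemma}

\begin{proof}
Let $\rho_X\le\gamma\mu$. For all $u\ge0$ we have
$\theta t_nu-\gamma\mu(u)\le\theta t_nu-\rho_X(u)\le\theta t_n\xi_n$.
Hence $\mu^*(\theta t_n/\gamma)\le\theta t_n\xi_n/\gamma$, and by convexity
\[
\mu^*(t_n/j)\le t_n\xi_n/j,\qquad j\ge\gamma/\theta.
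\]
For all $j$ with $\mu^*(1/j)<\infty$ choose successive finite sets $\Gamma_j\subset\Lambda(1/j)$ such that $\sum_{n\in\Gamma_j}\mu^*(t_n/j)\ge1$. Their union satisfies \eqref{condG} for every $\theta$.

If $\mu=\rho_X$, then $\mu^*(2\theta t_n)\ge2\theta t_n\xi_n-\rho_X(\xi_n)=\theta t_n\xi_n$. Thus \eqref{condG} implies that all large $n\in\Gamma$ lie in $\Lambda(2\theta)$ and that the series in \eqref{condB} diverges for $\alpha=2\theta$. The sum of that series is non-decreasing in $\alpha$.
\end{proof}

The next proof uses a Baire category argument of the kind introduced by Shapiro~\cite{S}.

\begin{lemma}\label{necA}
If the gAWCGA converges in an infinite-dimensional reflexive space $X$, then \eqref{condA} holds.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{mbasis} and extend the $e_j^*$ by zero on $X_1$. Let $\D$ consist of the vectors $\pm e_j$ and the unit sphere of $X_1$. Every weak cluster point of $\{e_j\}$ is annihilated by all $e_i^*$, so $e_j\to0$ weakly. Therefore each functional attains its supremum on $\D$. The norm takes all values in $[E_n,\infty)$ on $f+\Phi_n$, so every $f$ has a realization with equality in \eqref{step3}. Let $\Sigma_n$ be the set of linear combinations of at most $n$ elements of $\D$. Convergence gives $\eta'_n\to0$ and $\sup_n\eta_n\dist(f,\Sigma_n)<\infty$ for every $f$.

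By Baire's theorem the last supremum is bounded on some ball. Taking differences and rescaling, we get $\eta_n\dist(f,\Sigma_{2n})\le C\n f$ for all $f$ and $n$. If $\{\eta_n\}$ is unbounded, there is $N$ with $\dist(f,\Sigma_N)\le\n f/3$ for all $f$. Iteration gives $\dist(f,\Sigma_{kN})\le2^{-k}\n f$. For $f=e_1+\dots+e_{kN+1}$ the left side is at least $1/\sup_j\|e_j^*\|$, while the right side is at most $2^{-k}(kN+1)$. This is impossible for large $k$.
\end{proof}

We now prepare the construction of the norm. Fix $\mu$ and $Y$ as in Theorem~\ref{main}. For $c\ge1$ we have $\mu^*(s/c)\le(c\mu)^*(s)\le\mu^*(s)$, so replacing $\mu$ by $c\mu$ changes neither $\PP_\mu$ nor \eqref{condB}. By \eqref{figiel} and convexity we may therefore assume that
\begin{equation}\label{normal}
\mu(u)\ge\min\{u,u^2\},\qquad\text{and hence}\qquad\mu^*(s)\le s^2/4\quad(0\le s\le1).
\end{equation}
Fix $z\in Y$ and $z^*\in Y^*$ with $\n z=\n{z^*}=z^*(z)=1$. The following lemma is proved by Mazur's selection method.

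\begin{lemma}\label{blocks}
For any positive integers $N_0,N_1,\dots$ there are $K\ge1$, $2\le r<\infty$, and operators $A_i:\ell_2^{N_i}\to Y$, $P_i:Y\to\ell_2^{N_i}$ such that $P_iA_i=I$, $P_iA_j=0$ for $i\ne j$, $P_iz=0$, $z^*A_i=0$, and
\[
\n{A_i}\le K,\qquad\Big(\sum_i|P_ix|^r\Big)^{1/r}\le K\n x\quad(x\in Y).
\]
\end{lemma}

\begin{proof}
Suppose that the operators with indices $j<i$ have been chosen. Let $V_i\subset Y^*$ be spanned by $z^*$ and the ranges of the $P_j^*$, $j<i$. Take a finite-dimensional subspace $U_i\subset Y$ that contains $z$, the earlier spaces $U_j$ and the ranges of the earlier $A_j$, and satisfies $\n y\le2\|y|_{U_i}\|$ for $y\in V_i$. Apply Lemma~\ref{compl} with $N=N_i+\dim U_i+\dim V_i$. The vectors $a\in\ell_2^N$ such that $a\perp P(U_i)$ and $V_i$ annihilates $Aa$ form a subspace of dimension at least $N_i$. Let $J$ embed $\ell_2^{N_i}$ isometrically into it, and put $A_i=AJ$, $P_i=J^*P$.

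These operators are uniformly bounded and satisfy the required identities. Since $P_l$ vanishes on $U_i$ for $l\ge i$, every sequence of non-zero vectors $P_i^*a_i$ is basic with constant at most $2$. Lemma~\ref{james} gives $\n{\sum P_i^*a_i}\le C(\sum|a_i|^{r'})^{1/r'}$ for finite sums. By duality this is the last inequality of the lemma, with $1/r+1/r'=1$.
\end{proof}

A \emph{word} is a finite non-empty sequence $\s=(s_1,\dots,s_N)$ of letters from $\{1,\frac12,\frac14,\dots\}$. Put
\[
W(\s)=\sum_{n=1}^N\mu^*(s_n),\qquad\Delta(\s)=\max\{W(\s)^{1/2},s_1,\dots,s_N\}.
\]
By \eqref{normal},
\begin{equation}\label{DW}
\mu^*(\Delta(\s))\le W(\s)\quad\text{whenever }\Delta(\s)\le1.
\end{equation}
The next lemma is the core of the construction. It models $N$ steps of the WCGA in which the $n$-th selected element receives the value $s_n$ from the functional, while the error decreases only by an amount of order $\mu^*(s_n)$.

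\begin{lemma}\label{words}
Let $\s=(s_1,\dots,s_N)$ be a word and $e_1,\dots,e_N$ the canonical basis of $\ell_2^N$. There are $x_k=x_k^{\s}$ and $y_k=y_k^{\s}$ in $\ell_2^N$, $0\le k\le N$, such that $x_N=y_N=0$ and
\begin{enumerate}
\item[(a)] $x_{k-1}-x_k\in\spn\{e_1,\dots,e_k\}$ for $k\ge1$;
\item[(b)] $\langle y_k,e_n\rangle$ equals $0$ for $n\le k$, equals $s_n$ for $n=k+1$, and lies in $[0,s_n]$ for $n>k+1$;
\item[(c)] $\langle y_k,x_l\rangle=\sum_{n>\max\{k,l\}}\mu^*(s_n)$;
\item[(d)] $|x_k|\le\Delta(\s)$, and $|y_k-y_l|\le3\Delta(s_{k+1},\dots,s_l)$ for $k<l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that all letters equal $s$. Let $b=\mu^*(s)^{1/2}$ and $\beta=b/s\in(0,1)$. For $k<N$ put
\[
y_k=se_{k+1}+b\sum_{n>k+1}e_n,\qquad x_k=\sum_{n>k}h_n,\qquad h_n=b\beta\sum_{j\le n}(1-\beta)^{n-j}e_j.
\]
Properties (a) and (b) are immediate. We have $\langle y_k,h_n\rangle=0$ for $n\le k$, while for $n>k$
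\[
\langle y_k,h_n\rangle=b^2(1-\beta)^{n-k-1}+b^2\beta\sum_{i=0}^{n-k-2}(1-\beta)^i=b^2.
\]
This gives (c). Each coordinate of $x_k$ lies in $[0,b]$.

For a general word, perform this construction for each letter $s$ on the coordinates $\{n:s_n=s\}$, taken in their natural order. Denote the resulting vectors by $x_j^{(s)}$, $y_j^{(s)}$. Let $j(s,k)$ be the number of occurrences of $s$ among $s_1,\dots,s_k$, and put
\[
x_k=\sum_sx^{(s)}_{j(s,k)},\qquad y_k=\sum_sy^{(s)}_{j(s,k)}.
\]
Different letters use disjoint coordinates, so (a)--(c) hold and $|x_k|^2\le W(\s)$.

Write $y_k=\sum_{n>k}\mu^*(s_n)^{1/2}e_n+y'_k$. Each letter $s$ contributes at most one non-zero coordinate to $y'_k$. It has size at most $s$ and is located at the first occurrence of $s$ after the index $k$. The contributions of $s$ to $y'_k$ and $y'_l$ coincide unless $s$ occurs among $s_{k+1},\dots,s_l$. Since the letters are powers of two,
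\[
|y'_k-y'_l|^2\le2\big(1+\tfrac14+\tfrac1{16}+\cdots\big)\max_{k<n\le l}s_n^2\le4\max_{k<n\le l}s_n^2.
\]
The other part of $y_k-y_l$ has norm $W(s_{k+1},\dots,s_l)^{1/2}$, which proves (d).
\end{proof}

There are countably many words. Apply Lemma~\ref{blocks} with one block $(A_{\s},P_{\s})$ for each word $\s$, of dimension equal to its length, and with one additional one-dimensional block. We regard the latter as a vector $v_0\in Y$ and a functional $v_0^*\in Y^*$. Define the seminorm
\[
[x]=\Big(\sum_{\s}|P_{\s}x|^r\Big)^{1/r}\le K\n x.
\]
Note that $[z]=[v_0]=0$. An $\ell_r$-sum of Euclidean spaces embeds isometrically in $L_r$, so the $2$-smoothness inequality for $L_r$ (see~\cite{BCL}) gives
\begin{equation}\label{twosmooth}
[x+h]^2+[x-h]^2\le2[x]^2+2(r-1)[h]^2.
\end{equation}

Let $0<\sigma<1$; its value will be chosen later. A \emph{state} $\omega$ consists of an infinite list of words $\s^1,\s^2,\dots$ with
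\begin{equation}\label{state}
\Delta(\s^1)\le\sigma,\qquad\Delta(\s^{i+1})\le\Delta(\s^i)/2,
\end{equation}
and an integer $k\ge0$ smaller than the length of $\s^1$. The \emph{position} $\omega(\s)$ of a word $\s$ is $k$ if $\s=\s^1$, is $0$ if $\s=\s^i$ with $i\ge2$, and is the length of $\s$ otherwise. Put
\begin{gather*}
x_\omega=\sum_{\s}A_{\s}x^{\s}_{\omega(\s)}\in Y,\qquad y_\omega=\sum_{\s}P_{\s}^*y^{\s}_{\omega(\s)}\in Y^*,\\
a_\omega=\tfrac12y_\omega(x_\omega)\ge0,\qquad\ell_\omega(x)=y_\omega(x)-a_\omega.
\end{gather*}
Only the words of the list contribute to these sums. By (d) and \eqref{state} the sums converge absolutely and
\begin{equation}\label{small}
\n{x_\omega}\le2K\sigma,\qquad\n{y_\omega}\le6K\sigma.
\end{equation}

\begin{lemma}\label{compat}
For any two states $\omega,\omega'$ there is $s\in[0,\sigma]$ such that
\[
\ell_{\omega'}(x)-\ell_\omega(x)\le18s[x-x_\omega]-\tfrac12\mu^*(s),\qquad x\in Y.
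\]
\end{lemma}

\begin{proof}
If all positions agree, take $s=0$. Otherwise, for each word $\s$ whose two positions are different, say $k<l$, let $\tilde\s=(s_{k+1},\dots,s_l)$. Sums below run over these words. Let $s=\max\Delta(\tilde\s)\le\sigma$; the maximum exists by \eqref{state}.

Except possibly for the two leading words, $\tilde\s=\s$ and $\s$ belongs to one of the two lists. By \eqref{state}, such words from one list contribute at most $2s$ to $\sum\Delta(\tilde\s)$. Hence $\sum\Delta(\tilde\s)\le6s$, and (d) gives $(y_{\omega'}-y_\omega)(h)\le18s[h]$ for all $h$.

By (c) we have $y_{\omega'}(x_\omega)=y_\omega(x_{\omega'})$, and therefore, using (c) again and \eqref{DW},
\[
\ell_\omega(x_\omega)-\ell_{\omega'}(x_\omega)=\tfrac12(y_\omega-y_{\omega'})(x_\omega-x_{\omega'})=\tfrac12\sum W(\tilde\s)\ge\tfrac12\mu^*(s).
\]
It remains to take $h=x-x_\omega$.
\end{proof}

We call a real function $\psi$ on a normed space, not necessarily convex, \emph{$\mu$-smooth} if for some $C$ and all $x,h$
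\[
\psi(x+h)+\psi(x-h)-2\psi(x)\le C\mu(\n h).
\]

\begin{lemma}\label{envelope}
There is a convex $\mu$-smooth function $\psi$ on $Y$ with $|\psi(x)|\le C_0\sigma(1+\n x)$, where $C_0$ depends only on $K$, that has the following property. For each $0\le s\le\sigma/2$ there are numbers $\lambda_s$, $c_s$ with
\begin{equation}\label{lambda}
0\le\lambda_s\le s,\qquad0\le c_s\le s\lambda_s\le\mu^*(2s),
\end{equation}
such that for every state $\omega$ the inequality $\ell_\omega+sv_0^*-c_s\le\psi$ holds on $Y$, with equality at the point $w_{\omega,s}=z+x_\omega+\lambda_sv_0$.
\end{lemma}

\begin{proof}
Put $\zeta(u)=\min\{\sigma u,\ \inf_{v>0}(1+Lu^2/v^2)\mu(v)\}$ for $u\ge0$. By \eqref{figiel} and the monotonicity of $\mu$,
\begin{equation}\label{zeta}
su-\mu^*(s)\le\min\{\sigma u,\mu(u)\}\le\zeta(u)\le(1+L)\mu(u),\qquad0\le s\le\sigma.
\end{equation}
The function $u\mapsto\zeta(\sqrt u)$ is concave, non-decreasing and zero at zero, hence subadditive. So \eqref{twosmooth} yields
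\[
\zeta([x+h])+\zeta([x-h])\le2\zeta([x])+2\zeta(\sqrt{r-1}\,[h]).
\]
In view of \eqref{zeta} and \eqref{figiel}, the function $\zeta(36[\,\cdot\,])$ is $\mu$-smooth on $Y$. In the same way $\zeta(|\cdot|)$ is $\mu$-smooth on $\mathbb R$.

Following~\cite{ALM}, let
\[
V(x)=\inf_\omega\big\{\ell_\omega(x)+\zeta(36[x-x_\omega])\big\},
\]
and let $\psi_0$ be the convex envelope of $V$. Thus $\psi_0(x)$ is the infimum of $\sum\beta_iV(h_i)$ over all finite convex combinations $x=\sum\beta_ih_i$. Lemma~\ref{compat} and \eqref{zeta} show that $V\ge\ell_{\omega'}$ for every $\omega'$. Consequently, for every state $\omega$,
\begin{equation}\label{sandwich}
\ell_\omega(x)\le\psi_0(x)\le\ell_\omega(x)+36\sigma[x-x_\omega].
\end{equation}
The function $V$ is $\mu$-smooth: choose $\omega$ nearly attaining the infimum at $x$ and use the same $\omega$ at $x\pm h$. So is $\psi_0$: choose a nearly optimal convex combination for $x$ and shift all its points by $\pm h$.

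Likewise, the convex envelope $\chi$ of $\zeta(|\cdot|)$ on $\mathbb R$ is $\mu$-smooth, and $0\le\chi(u)\le\sigma|u|$. Put $\lambda_0=c_0=0$. For $0<s\le\sigma/2$, inequality \eqref{zeta} gives $\chi(u)\ge2s|u|-\mu^*(2s)$. Hence $su-\chi(u)$ attains its maximum $c_s\ge0$ at some point $\lambda_s\ge0$. Then $c_s\le s\lambda_s$ and
\[
2s\lambda_s-\mu^*(2s)\le\chi(\lambda_s)\le s\lambda_s.
\]
Thus $s\lambda_s\le\mu^*(2s)\le s^2$, and \eqref{lambda} follows.

Take $\psi(x)=\psi_0(x)+\chi(v_0^*(x))$. The bound on $|\psi|$ follows from \eqref{small} and \eqref{sandwich}. The last assertion follows from \eqref{sandwich} and the definition of $c_s$, since $[w_{\omega,s}-x_\omega]=0$ and $v_0^*(w_{\omega,s})=\lambda_s$.
\end{proof}

The last lemma turns $\psi$ into a norm.

\begin{lemma}\label{glue}
Let $0<\nu\le1/24$, and let $\psi$ be a convex $\mu$-smooth function on $Y$ with $|\psi(x)|\le\nu(1+\n x)$. There is a norm $\n\cdot_X$ on $Y$ such that $(Y,\n\cdot_X)\in\PP_\mu$,
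\[
(1-4\nu)\n x\le\n x_X\le(1+2\nu)\n x,
\]
and the following holds. Suppose that $z^*(w)=1$, $\n w\le1+\nu$, and that $y\in Y^*$, $c\in\mathbb R$ satisfy $y-c\le\psi$ with equality at $w$. Then $\n w_X=1+\psi(w)$, and $(1-c)z^*+y$ is the norming functional of $w$ for $\n\cdot_X$.
\end{lemma}

\begin{proof}
If $y-c\le\psi$, then $\n y\le\nu$ and $c\ge-\nu$. Let $\mathcal A$ be the set of functionals $H=(1-c)z^*+y$ with $y-c\le\psi$ and $c\le1$. The seminorm $Q(x)=\sup_{H\in\mathcal A}|H(x)|$ satisfies
\begin{equation}\label{Qup}
Q(x)\le|z^*(x)|+2\nu\n x.
\end{equation}
We claim that
\begin{equation}\label{Qeq}
Q(w)=1+\psi(w)\quad\text{if }z^*(w)=1,\ \n w\le4.
\end{equation}
For $H\in\mathcal A$ we have $H(w)\le1+\psi(w)$ and $-H(w)\le4\nu\le1-5\nu\le1+\psi(w)$. The function $\psi$ is convex and locally bounded, so it has a minorant $y-c$ with equality at $w$. Any such minorant has $c=y(w)-\psi(w)\le9\nu\le1$. The corresponding $H$ therefore belongs to $\mathcal A$, and $H(w)=1+\psi(w)$. This proves \eqref{Qeq}.

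Let $\varphi$ be a smooth probability density supported in $[1-4\nu,1-3\nu]$. Define
\[
M(a,b)=\int\max\{a,vb\}\varphi(v)\,dv,\qquad\n x_X=M(Q(x),\n x).
\]
This is a norm that dominates $Q$ and satisfies the stated bounds. For $w$ as in the statement, $Q(w)\ge1-\nu(2+\nu)\ge(1-3\nu)\n w$, so $\n w_X=Q(w)=1+\psi(w)$. The functional $H=(1-c)z^*+y$ lies in $\mathcal A$ and takes this value at $w$, so it is norming.

It remains to prove that, for $\n x=1$,
\begin{equation}\label{second}
\n{x+h}_X+\n{x-h}_X-2\n x_X\le C\mu(\n h).
\end{equation}
By homogeneity, equivalence of the norms and \eqref{figiel}, this gives $\rho_X\le C\mu$. For $\n h\ge1/10$ inequality \eqref{second} follows from the triangle inequality and \eqref{normal}. So let $\n h<1/10$ and, by symmetry, $z^*(x)\ge0$.

If $z^*(x)\le1/2$, then each of the points $x'=x,\,x\pm h$ satisfies $|z^*(x')|\le\frac34\n{x'}$. By \eqref{Qup}, $Q(x')\le(1-4\nu)\n{x'}$. At these points $\n\cdot_X$ is a fixed multiple of $\n\cdot$, and \eqref{second} follows from $Y\in\PP_\mu$.

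Let $z^*(x)>1/2$. Put $w=x/z^*(x)$, take a minorant $\ell=y-c$ of $\psi$ with equality at $w$, and let $H$ be the corresponding functional. For $x'=x\pm h$ the point $w'=x'/z^*(x')$ satisfies $\n{w'}\le4$ and $\n{w'-w}\le8\n h$. Since $\psi(2w-w')\ge2\psi(w)-\ell(w')$, formula \eqref{Qeq} gives
\begin{align*}
Q(x')-H(x')&=z^*(x')\big(\psi(w')-\ell(w')\big)\\
&\le2\big(\psi(w')+\psi(2w-w')-2\psi(w)\big)\le C\mu(\n h).
\end{align*}
As $H(x)=Q(x)$, we get $Q(x+h)+Q(x-h)-2Q(x)\le C\mu(\n h)$. The same estimate holds for $\n\cdot$. Finally, $M(a,b)=bM(a/b,1)$ is of class $C^2$ for $b>0$, because $M(\cdot,1)''=\varphi$, and its first partial derivatives are non-negative. Taylor's formula at $(Q(x),1)$ bounds the left side of \eqref{second} by $C\mu(\n h)+C\n h^2$. By \eqref{normal} this suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\nu=\min\{\epsilon/4,1/24\}$, and choose $\sigma$ with $\max\{C_0,3K\}\sigma\le\nu$. Let $X$ be the space that Lemma~\ref{glue} produces from the function of Lemma~\ref{envelope}. It belongs to $\PP_\mu$, satisfies \eqref{close}, and does not depend on the parameters of the algorithm.

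By \eqref{small} and \eqref{lambda}, $\n{w_{\omega,s}}\le1+\nu$; also $z^*(w_{\omega,s})=1$. Hence, for every state $\omega$ and $0\le s\le\sigma/2$, the norming functional of $w_{\omega,s}$ in $X$ is
\[
H_{\omega,s}=(1-a_\omega-c_s)z^*+y_\omega+sv_0^*,
\]
and $\n{w_{\omega,s}}_X=1+a_\omega+s\lambda_s-c_s$. Moreover $H_{\omega,s}(w_{\omega,0})=1+a_\omega-c_s$. Thus \eqref{lambda} gives
\begin{gather}
1\le\n{w_{\omega,s}}_X\le\n{w_{\omega,0}}_X+\mu^*(2s),\label{near1}\\
H_{\omega,s}(w_{\omega,0})\ge\n{w_{\omega,0}}_X-\mu^*(2s).\label{near2}
\end{gather}

The implication (iii)$\Rightarrow$(i) follows from Lemma~\ref{equiv} and Theorem~\ref{thmA}, and (i)$\Rightarrow$(ii) is trivial. By Lemma~\ref{necA}, (ii) implies \eqref{condA}. It remains to construct a divergent realization in $X$ when the series in \eqref{condB} converges for some $\alpha$. We may assume $\alpha\le1$, and we write $\Lambda=\Lambda(\alpha)=\{n_1<n_2<\cdots\}$.

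\smallskip
\emph{The states.}
Put $\tau_k=\max\{t_{n_k},2^{-k}\}$, with $\tau_k=2^{-k}$ if $\Lambda$ has fewer than $k$ elements. Then $\sum_k\mu^*(\alpha\tau_k)<\infty$, and in particular $\tau_k\to0$. Fix a power of two $B\ge4K^2$ and an index $k_0$ such that $2B\tau_k\le1$ for $k\ge k_0$. Let $\kappa$ be a small power of two. For $k<k_0$ put $s_k=B^{k_0-k}\kappa$. For $k\ge k_0$ let $s_k$ be the power of two in $[B\kappa\tau_k,2B\kappa\tau_k)$, so that $s_k\le\kappa$. With $S_k=\max\{\kappa,\sup_{l>k}s_l\}$ for $k\ge0$, we have
\begin{equation}\label{dominate}
s_k\ge B\tau_kS_k,\qquad k\ge1.
\end{equation}
Also $s_k\le C\kappa\tau_k$ with $C$ independent of $k$ and $\kappa$. By the convexity of $\mu^*$ we can fix $\kappa$ so small that
\begin{equation}\label{kappa}
\sum_k\mu^*(s_k)\le\sigma^2,\qquad BS_0\le\min\{\sigma/2,\alpha/4\}.
\end{equation}

Cut $s_1,s_2,\dots$ into consecutive words $\s^1,\s^2,\dots$. End each $\s^i$ so late that $\Delta$ of every later segment is at most half of the first letter of $\s^i$. This is possible since $s_k\to0$ and $\sum\mu^*(s_k)<\infty$. Then \eqref{state} holds. For $k\ge0$ define a state $\omega_k$ as follows: delete the words that lie entirely within $s_1,\dots,s_k$, and let the position of the first remaining word be the number of its letters with index at most $k$. We write $w_{k,s}$, $H_{k,s}$ for $w_{\omega_k,s}$, $H_{\omega_k,s}$. If $s_k$ is the $j$-th letter of $\s^i$, put $v_k=A_{\s^i}e_j$. By (a) and (b) of Lemma~\ref{words},
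\begin{gather}
x_{\omega_0}-x_{\omega_k}\in\spn\{v_1,\dots,v_k\},\label{span}\\
\begin{gathered}
H_{k,s}(v_0)=s,\qquad H_{k,s}(v_l)=0\quad(1\le l\le k),\\
H_{k,s}(v_{k+1})=s_{k+1},\qquad0\le H_{k,s}(v_l)\le s_l\quad(l>k+1).
\end{gathered}\label{values}
\end{gather}

\smallskip
\emph{The dictionary.}
For $k\ge0$ we have $1/(2K)\le\n{v_k}_X\le2K$. Put $g_k=v_k/\n{v_k}_X$. The one-letter word $(1)$ occurs in no state, so its block contains a unit vector $g_*$ of $X$ on which all $H_{k,s}$ vanish. Let
\[
\D=\{\pm g_k:k\ge0\}\cup\{\pm g:\ \n g_X=1,\ \n{g-g_*}_X\le\kappa\}.
\]
The second set spans $X$, so $\D$ is a dictionary. On that set $|H_{k,s}|\le\kappa$. Together with \eqref{values} this gives, for $g\in\D$,
\begin{align}
|H_{k,0}(g)|&\le2KS_{k+1}&&\text{if }g\ne\pm g_{k+1},\label{other1}\\
|H_{k,s}(g)|&\le2KS_0&&\text{if }g\ne\pm g_0.\label{other2}
\end{align}

\smallskip
\emph{The realization.}
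For $n\ge1$ let $k=k(n)$ be the number of elements of $\Lambda$ smaller than $n$. Put $u_n=BS_0t_n$ and $m_n=\frac12\mu^*(\alpha t_n)$. By \eqref{kappa}, $u_n\le\sigma/2$ and $\mu^*(2u_n)\le m_n$. Define $f_{n-1}$, $F_{n-1}$ and $\phi_n$ by the first applicable row of the table
\[
\begin{array}{cl|ccc}
&\text{case}&f_{n-1}&F_{n-1}&\phi_n\\\hline
1&n\in\Lambda&w_{k,0}&H_{k,0}&g_{k+1}\\
2&n=1\ \text{ or }\ \eta_{n-1}+\eta'_{n-1}>m_n&w_{k,u_n}&H_{k,u_n}&g_0\\
3&\delta_{n-1}+\delta'_{n-1}>m_n&w_{k,0}&H_{k,u_n}&g_0\\
4&t'_n>\alpha t_n&w_{k,0}&H_{k,0}&g_0
\end{array}
\]
Some row applies by the definition of $\Lambda$. We check that this is a realization for $f=f_0$.

Condition \eqref{step1}. In cases 1, 2 and 4 the functional $F_{n-1}$ is norming for $f_{n-1}$. In case 3 the condition follows from \eqref{near2}, because $\n{f_{n-1}}_X\ge1$ and $\mu^*(2u_n)\le\delta_{n-1}+\delta'_{n-1}$.

Condition \eqref{step2}. In case 1 we have $n=n_{k+1}$, and \eqref{dominate} gives
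\[
F_{n-1}(\phi_n)\ge s_{k+1}/(2K)\ge t_n\cdot2KS_{k+1}.
\]
In cases 2 and 3, $F_{n-1}(\phi_n)\ge u_n/(2K)\ge t_n\cdot2KS_0$. Since also $F_{n-1}(\phi_n)\ge t_nF_{n-1}(\phi_n)$, the condition follows from \eqref{other1} and \eqref{other2}, respectively. In case 4 we have $F_{n-1}(\phi_n)=0$ and $\sup_{\D}F_{n-1}\le2KS_0\le\alpha$, so the right side of \eqref{step2} is negative.

Condition \eqref{step3}. Let $n\ge2$ and $k=k(n)$. Since $\phi_1=g_0$, we have $\Phi_{n-1}=\spn\{v_0,\dots,v_k\}$. By \eqref{span}, all points $w_{k,s}$ lie in $f+\Phi_{n-1}$. The norming functional $H_{k,0}$ of $w_{k,0}$ vanishes on $\Phi_{n-1}$, so $E_{n-1}=\n{w_{k,0}}_X\ge1$. This settles cases 1, 3 and 4. In case 2, by \eqref{near1},
\[
\n{f_{n-1}}_X\le E_{n-1}+m_n\le(1+\eta_{n-1})E_{n-1}+\eta'_{n-1}.
\]

All remainders of this realization have norm at least $1$, so the gAWCGA diverges in $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{all}]
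Every uniformly smooth space belongs to some class $\PP_\mu$. Along a subsequence satisfying \eqref{condC} the numbers $\mu^*(\alpha t_{n_k})$ are bounded away from zero, and $n_k\in\Lambda(\alpha)$ for large $k$. Hence \eqref{condB} holds, and sufficiency follows from Theorem~\ref{main}.

Let $Y$ be infinite-dimensional and uniformly smooth. If \eqref{condA} fails, Lemma~\ref{necA} gives divergence in $Y$. Suppose that for some $\alpha$, which we may take in $(0,1]$, no subsequence satisfies \eqref{condC}. For $j\ge0$ put
\[
T_j=\{n\ge2:\ t'_n\le\alpha t_n,\ 2^{-j-1}<t_n\le2^{-j}\}.
\]
For each $j$ and all sufficiently small $b>0$, only finitely many $n\in T_j$ satisfy $d_{n-1}\le b$. So there are $b_j>0$ with $b_j\cdot\#\{n\in T_j:d_{n-1}\le b_j\}\le2^{-j}$. The function
\[
\mu(u)=\rho_Y(u)+\sum_{j\ge0}2^{-j}\Big(\sqrt{b_j^2+u^2}-b_j\Big)
\]
is a majorant. Indeed, each bracket is convex, is at most $u$, is $o(u)$ at zero, and satisfies \eqref{figiel} with $L=1$. Since $\mu(u)\ge2^{-j}(u-b_j)$, we have $\mu^*(\alpha t_n)\le\mu^*(2^{-j})\le b_j$ for $n\in T_j$. Thus the sum in \eqref{condB} is at most $\sum_j2^{-j}$. As $Y\in\PP_\mu$, Theorem~\ref{main} provides the required norm.
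\end{proof}

\section{Convergence without a change of norm}\label{given}

We say that $X$ \emph{contains $\ell_q^N$ uniformly} if it has subspaces of all finite dimensions $N$ whose Banach--Mazur distances to $\ell_q^N$ are bounded. In such spaces the condition on $\{t_n\}$ is necessary for the given norm. The choice of blocks in the proof follows the pattern of the Dvoretzky--Rogers theorem.

\begin{theorem}\label{individual}
Let $1<q\le2$, and let a Banach space $X$ contain $\ell_q^N$ uniformly. If $\sum_nt_n^p<\infty$, then the WCGA diverges in $X$.
\end{theorem}

A realization of the WCGA is also one of the gAWCGA. By Dvoretzky's theorem every infinite-dimensional space contains $\ell_2^N$ uniformly. For $X\in\PP_q$ and summable errors, the condition $\sum t_n^p=\infty$ is sufficient by \cite[Corollary~2.3]{D2}. We therefore obtain a criterion in individual spaces.

\begin{corollary}
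Let $X\in\PP_q$ contain $\ell_q^N$ uniformly; for $q=2$ this covers every infinite-dimensional $X\in\PP_2$. If $\sum_n(t'_n+d_n)<\infty$, then the gAWCGA converges in $X$ if and only if $\sum_nt_n^p=\infty$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{individual}]
There is $K\ge1$ such that every subspace of finite codimension contains, for every $N$, unit vectors $e_1,\dots,e_N$ with
\begin{equation}\label{lower}
\Big(\sum|a_n|^q\Big)^{1/q}\le K\Big\|\sum a_ne_n\Big\|.
\end{equation}
For codimension $c$, split the basis of a copy of $\ell_q^{N(c+1)}$ into $N$ equal groups; the span of each group meets the subspace non-trivially. Choose $m\ge1$ and consecutive finite intervals $I_1,I_2,\dots$ covering $\{n>m\}$ such that
\begin{equation}\label{tail}
\sum_i\Big(\sum_{n\in I_i}t_n^p\Big)^{1/p}\le\frac1{16K}.
\end{equation}
Throughout, $f_n$ is a point of least norm in $f+\Phi_n$, and $F_n$ is a norming functional of $f_n$ that vanishes on $\Phi_n$. It exists by the Hahn--Banach theorem.

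Take any $f\ne0$. For $j=0,\dots,m-1$ put $\phi_{j+1}=f_j/(2\n{f_j})+h_j$, where $h_j$ is annihilated by $F_0,\dots,F_j$, does not belong to $\spn\{f,\phi_1,\dots,\phi_j\}$, and is scaled so that $\n{\phi_{j+1}}=1$. Then $f\notin\Phi_m$, and these vectors belong to
\[
\D=\{g:\ \n g=1,\ |F_j(g)|\le1/2\ \text{ for }0\le j<m\}.
\]
This set contains a non-empty open part of the unit sphere, so it is a dictionary. Since $F_j(\phi_{j+1})=1/2$, the first $m$ steps satisfy \eqref{step2}. Rescale $f$ so that $\n{f_m}=1$.

Let $Z_0=\spn\{f,\phi_1,\dots,\phi_m\}$. Given $Z_{i-1}$, take finitely many norm-one functionals whose maximum at each $y\in Z_{i-1}$ is at least $\n y/2$. Choose unit vectors $\{e_n\}_{n\in I_i}$ satisfying \eqref{lower} and annihilated by $F_0,\dots,F_m$ and by all functionals taken so far. Let $Z_i$ be the span of $Z_{i-1}$ and these vectors. For a finite sum $y=y_0+\sum a_ne_n$ with $y_0\in Z_0$, its partial sum in each $Z_i$, $i\ge0$, has norm at most $2\n y$. Hence $\|\sum_{n\in I_i}a_ne_n\|\le4\n y$. By H\"older's inequality, \eqref{lower} and \eqref{tail},
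\begin{equation}\label{holder}
\sum_{n>m}t_n|a_n|\le\n y/4.
\end{equation}

For $n>m$ put $v_n=\pm e_n+4t_nf_m$ and $\phi_n=v_n/\n{v_n}$, with signs to be chosen. As $t_n\le1/16$, we have $3/4\le\n{v_n}\le5/4$ and $|F_j(\phi_n)|\le1/3$ for $j<m$. So $\phi_n\in\D$. Every $y\in f+\Phi_n$ has the form $y=f_m+\phi+\sum a_lv_l$ with $\phi\in\Phi_m$, and \eqref{holder} gives
\[
1=F_m(y)-4\sum t_la_l\le2\n y.
\]
Thus $E_n\ge1/2$ for all $n$, whatever the signs. In particular $F_{n-1}(f_m)=E_{n-1}\ge1/2$ for $n>m$. At step $n$ choose the sign so that $F_{n-1}(\pm e_n)\ge0$. Then $F_{n-1}(v_n)\ge2t_n$, hence $F_{n-1}(\phi_n)\ge t_n$, and \eqref{step2} holds. The resulting realization does not converge.
\end{proof}

Finally, we show that the change of norm in Theorem~\ref{main} cannot be dropped, even for $\mu=\rho_Y$. Let $1<q<2$, and let $Y=\mathbb R\oplus_q\ell_2$ with the norm $\n{(a,y)}=(|a|^q+|y|^q)^{1/q}$. This space embeds isometrically in $L_q$ and contains $\ell_q^2$, so $\rho_Y(u)\asymp u^q$ near zero. For the WCGA, condition \eqref{condB} then reads $\sum t_n^p=\infty$ with $p>2$.

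\begin{theorem}
The WCGA converges in $\mathbb R\oplus_q\ell_2$, $1<q<2$, if and only if $\sum_nt_n^2=\infty$.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{individual}, applied with exponent $2$. Conversely, consider a realization with $E_n\ge E>0$ for all $n$. By smoothness $F_n$ vanishes on $\Phi_n$, and so $F_n(f)=E_n$. Approximating $f$ within $E/2$ by a finite linear combination of elements of $\D$, we see that $\inf_n\sup_{\D}F_n>0$. By \eqref{step2} it suffices to prove that $\sum_nF_n(\phi_{n+1})^2<\infty$.

Take a bounded functional $F$ with $F(f)=1$ that vanishes on all $\Phi_n$. Then $F_n=E_nF$ on $Y_n=\spn\{f,\phi_1,\dots,\phi_n\}$. Put $V_n=Y_n\cap\ell_2$. If some $Y_n$ is not contained in $\ell_2$, fix a vector $u=(1,w)$ in it; otherwise put $u=0$, $w=0$. For all large $n$, every $(a,y)\in Y_n$ lies in $au+V_n$. We consider only these $n$.

If $V_{n+1}=V_n$, then $F_n(\phi_{n+1})=E_nF(\phi_{n+1})=0$. Otherwise let $e_n$ be a unit vector spanning $V_{n+1}\ominus V_n$. Write $\phi_{n+1}=bu+v$ with $v\in V_{n+1}$, $|v|\le1+|w|$. Then
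\[
F_n(\phi_{n+1})=(F_n-E_nF)(\phi_{n+1})=\langle v,e_n\rangle\,(F_n-E_nF)(e_n).
\]
The $e_n$ are orthonormal, so $\sum F(e_n)^2<\infty$, and it remains to bound $\sum F_n(e_n)^2$.

Let $R_n=\dist(w,V_n)$ and $f_n=(a,y)$. Since $y\in aw+V_n$, we have $\langle y,e_n\rangle=a\langle w,e_n\rangle$ and $|y|\ge|a|R_n$. Also $|a|\le\n{f_n}$. If $F_n(e_n)\ne0$, then $F_n(e_n)=\n{f_n}^{1-q}|y|^{q-2}\langle y,e_n\rangle$ and $aR_n\ne0$, whence
\[
F_n(e_n)^2\le R_n^{2q-4}\langle w,e_n\rangle^2=R_n^{2q-4}(R_n^2-R_{n+1}^2)\le\int_{R_{n+1}^2}^{R_n^2}x^{q-2}\,dx.
\]
The sum of these integrals is finite because $q>1$.
\end{proof}

Thus the order of the modulus of smoothness does not determine convergence for an individual norm, while Theorem~\ref{main} gives the exact criterion that can be stated in terms of that order. We do not obtain a criterion for every individual uniformly smooth norm.

\end{document}
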